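# Tight Budget Thresholds in Environment Design for Biased Decision Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much extra budget a computationally limited principal needs when she modifies the rewards of a biased agent in a Markov decision process. Yu and Ho [2022] proved that the best modification within a budget $B$ is NP-hard to find. We strengthen their theorem to a threshold with a tight exponent. To each discounting function we associate an explicit number $\lambda\in[1,2]$. In layered environments with $N$ state-action pairs and horizon $T$, we match the optimal payoff for budget $B$ in polynomial time by spending $\mathrm{poly}(N)\lambda^TB$. For boundedly rational agents, and for every strictly log-convex discounting function, achieving the same with a smaller base in $[1,\lambda)$ is NP-hard. Two phase transitions follow. Unless P = NP, a polynomial budget factor suffices for hyperbolic discounting $1/(1+kt)$ exactly when $k\ge1$, and for undiscounted $\tau$-step lookahead exactly when $\tau\le2$. For $\tau=3$, the optimal base is the golden ratio.

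## 1 Introduction

We consider a *principal* who wants to steer an *agent* through a sequence of decisions. The agent (he) chooses all the actions. The principal (she) can only change his rewards in advance, and the total size of her changes is limited by a budget.

A learning platform that assigns points to exercises faces this problem, as does a savings program that attaches bonuses and fees to transactions. In such applications the agent is a person, who may look only a few steps ahead or give too much weight to the present. Yu and Ho [2022] model these biases by general discounting functions in a Markov decision process (MDP). Their main theorem (their Theorem 2) states that the principal's problem is NP-hard.

That theorem is proved with a myopic agent on instances that encode the knapsack problem. On those instances, a slightly larger budget removes the difficulty. The same is true for unbiased agents on stochastic trees [Ben-Porat *et al.*, 2024]. This raises a quantitative question: by what factor must the budget grow before an efficient algorithm can match the original optimum, and how does the factor depend on the bias?

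We show that the factor can be exponential in the horizon, and we determine the base. The cause is that a biased agent values the same state differently from different distances. A payment that corrects one decision therefore disturbs earlier decisions, and correcting those disturbs still earlier ones. Our algorithm makes this cascade grow as slowly as possible. Our reduction shows that avoiding the cascade is NP-hard.

**Contributions.** Our results are the following.

- We prove that reward function modification remains NP-hard when the budget is multiplied by $\mathrm{poly}(N)\mu^T$, for any $1\le\mu<\lambda$. This covers bounded rationality and all strictly log-convex discounting functions, including hyperbolic discounting. When $\lambda>1$, even a factor $2^{N^{1-\epsilon}}$ does not suffice.
- We give a polynomial-time algorithm with budget factor $O(N(T+1)^2\lambda^T)$ for layered environments and every discounting function.
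- For both bias models of Yu and Ho, we identify exactly which parameters admit a polynomial budget factor.

### 1.1 Related Work

The closest work is that of Yu and Ho [2022], which extends the policy teaching problem of Zhang and Parkes [2008] to biased agents. Ben-Porat *et al.* [2024] give approximation schemes for unbiased agents on stochastic trees and deterministic processes. We adopt their benchmark of matching the optimum with an enlarged budget.

Incentives for present-biased agents have also been studied in the task-graph model of Kleinberg and Oren [2014], where placing rewards is NP-hard [Tang *et al.*, 2017; Albers and Kraft, 2019]. We are not aware of an earlier hardness result for the problem of Yu and Ho that tolerates an exponential budget increase, or of a matching algorithm. Appendix A compares these results with ours.

## 2 Problem Setting

**Decision-making environment.** An environment consists of states $S$, nonempty action sets $A(s)$, transition probabilities $P(s'|s,a)$, agent rewards $R^a$, principal rewards $R^p$, an initial distribution, and a horizon $T$. All numbers are rational and written in binary. Let $N$ be the number of state-action pairs.

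We work with *layered* environments. The states are partitioned into $S_0,\dots,S_T$, the process starts in $S_0$, and each transition leads from $S_t$ to $S_{t+1}$. The hard instances of Yu and Ho are of this kind. We write $\mathbb E_{s,a}$ for the expectation over $s'\sim P(\cdot|s,a)$, and take it to be zero when $s\in S_T$.

**Design space of the principal.** The principal chooses real numbers $c(s,a)$ and pays $\|c\|=\sum_{s,a}|c(s,a)|$. The agent's reward function becomes $R^a+c$.

**Agent decision-making policy.** The agent has a fixed discounting function $1=d(0)\ge d(1)\ge\dots\ge0$. We assume that $d(j)$ is rational and computable in time polynomial in $j$. Viewed with a *delay* of $j$ steps, actions and states have the perceived values

$$Q^c_j(s,a)=d(j)\big(R^a(s,a)+c(s,a)\big)+\mathbb E_{s,a}V^c_{j+1}(s'),\qquad V^c_j(s)=\max_aQ^c_j(s,a).\tag{1}$$

This is the perceived $Q$-function of Yu and Ho, with $j$ in place of their $\hat t$. We drop the superscript when $c=0$. On reaching $s$, the agent takes an action that maximizes $Q_0^c(s,\cdot)$.

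The principal's *payoff* is the expected sum of $R^p$ along the trajectory. For $B>0$, let $\mathrm{OPT}(B)$ be her best payoff subject to $\|c\|\le B$, with ties broken in her favor. Our results hold for every other tie-breaking rule as well.

The value $Q_j^c(s,a)$ is a maximum, over continuation plans, of affine functions of $c$. No state is visited twice, so all coefficients of these functions lie in $[0,1]$. Hence

$$|Q^c_j(s,a)-Q^{c'}_j(s,a)|\le\|c-c'\|,\qquad|V^c_j(s)-V^{c'}_j(s)|\le\|c-c'\|.\tag{2}$$

**Biased agent models.** We refer to the following models, where $\gamma\in(0,1]$.

- Standard model: $d(j)=\gamma^j$.
- Bounded rationality: $d(j)=\gamma^j$ for $j\le\tau$, and $d(j)=0$ for $j>\tau$.
- Strictly log-convex discounting: $d$ is positive and $d(j+1)/d(j)$ is strictly increasing. Log-convexity expresses decreasing impatience [Prelec, 2004]. The main example is hyperbolic discounting, $d(j)=1/(1+kj)$ with $k>0$.
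- Quasi-hyperbolic discounting [Laibson, 1997]: $d(j)=\beta\gamma^j$ for $j\ge1$, with $0<\beta<1$.

## 3 Hardness and Algorithms

We begin with the quantity that governs both bounds. Let

$$h(i)=d(i+1)-d(1)d(i).$$

This function vanishes for a standard agent, and it measures time inconsistency. Define

$$\lambda(d)=\inf\Big\{\mu>1:\ \sum_{i\ge1}|d(i)+\alpha h(i)|\,\mu^{-i}\le1\ \text{ for some }\alpha\in\mathbb R\Big\}.\tag{3}$$

The set in (3) is closed upward, and it contains $2$ (take $\alpha=0$). Thus $\lambda(d)\in[1,2]$. The proofs for this section are in Appendix B.

**Lemma 1.**

*(a) Under bounded rationality, $\lambda(d)=1$ if $\sum_{i=1}^{\tau-1}\gamma^i\le1$. Otherwise $\lambda(d)$ is the unique root $\lambda>1$ of $\sum_{i=1}^{\tau-1}(\gamma/\lambda)^i=1$.*

*(b) Under hyperbolic discounting, $\lambda(d)=1$ if and only if $k\ge1$.*

*(c) Under quasi-hyperbolic discounting, $\lambda(d)=1$.*

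### 3.1 Hardness with an enlarged budget

Our main result strengthens the hardness theorem of Yu and Ho.

**Theorem 2.** *Let $d$ be boundedly rational or strictly log-convex, and let $1\le\mu_0<\lambda(d)$. There is a constant $\delta>0$ such that, for every constant $p$, it is NP-hard to distinguish the following cases, given a budget $B$ and a layered environment with $R^p\in\{-1,0\}$.*

- *Some $c$ with $\|c\|\le B$ gives payoff $0$ under every tie-breaking rule.*
- $\mathrm{OPT}(N^p\mu_0^T\,B)\le-\delta$.

*For every constant $\epsilon\in(0,1)$, the same holds with $2^{N^{1-\epsilon}}$ in place of $N^p\mu_0^T$.*

If we add $\delta$ to the principal's rewards in layer $0$, the two cases become payoff $\delta$ and payoff at most $0$. With signed rewards, therefore, no positive fraction of the optimum can be guaranteed efficiently with the enlarged budget, unless P = NP.

**Proof idea.** We reduce from 3-SAT. Each literal receives a long chain of identical blocks, and every state in the chain has one *safe* action, which the principal wants the agent to take. A modification of cost $1$ at the end of the chain makes him act safely throughout. However, a literal and its negation require opposite modifications. If the modification at the end is wrong, then keeping the agent safe forces a weighted sum of perceived values to grow by a factor close to $\lambda(d)$ with each step backward. By (2), this takes an exponential budget.

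### 3.2 A matching algorithm

By (2), a budget of $B$ can only induce actions whose perceived value is within $2B$ of the best. Algorithm 1 finds the principal's favorite policy among those actions and pays a bonus for following it.

The algorithm then limits the side effects of the bonuses with two adjustments at each state $s$. It adds one common amount to the actions leaving $s$. It adds another to the actions entering $s$, weighted by the probability of entering. Together they hide all later modifications from the agent who stands one step before $s$. The parameter $\alpha$ sets the balance between the two. This idea adapts potential-based reward shaping [Ng *et al.*, 1999].

**Algorithm 1** Reward modification with compensation

1. Compute $A_B(s)=\{a:Q_0(s,a)\ge V_0(s)-2B\}$ for all $s$.
2. By backward induction, find a policy $\pi$ with $\pi(s)\in A_B(s)$ that maximizes the principal's payoff.
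3. For each $\alpha\in\{0\}\cup\{-d(i)/h(i):1\le i\le T,\ h(i)\ne0\}$, put $\alpha'=1-\alpha d(1)$ and build a modification $c$ as follows. For $t=T,\dots,0$ and $s\in S_t$, set
$$\begin{aligned}\tilde c(s,a)&=3B\cdot\mathbf 1[a=\pi(s)]+\alpha'\,\mathbb E_{s,a}z(s'),\\ z(s)&=V_1(s)-\max_a\big\{d(1)\big(R^a(s,a)+\tilde c(s,a)\big)+\mathbb E_{s,a}V^c_2(s')\big\},\\ c(s,a)&=\tilde c(s,a)+\alpha z(s).\end{aligned}$$
4. Return the cheapest modification found.

**Theorem 3.** *For every discounting function $d$, there is a constant $C_d$ with the following property. On a layered environment, Algorithm 1 runs in polynomial time and returns $c$ with*
$$\|c\|\le C_d\,N(T+1)^2\,\lambda(d)^T\,B.$$
*Under $c$, the agent has a unique best action in every state, and the principal's payoff is at least $\mathrm{OPT}(B)$.*

**Discussion.** Theorem 2 applies to general environments, since layered ones are a special case. Theorem 3 needs layering. A general MDP can be unrolled over time, but the resulting modification then depends on time. We claim no upper bound for time-independent modifications when states can be revisited.

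The hard instances use exponentially large rewards and exponentially small probabilities, all of polynomial bit length. Their payoff gap is additive. It does not exclude a constant-factor approximation of the payoff when $R^p\ge0$.

## 4 Implications for Agent Models

We say that an algorithm has *budget factor* $F$ if it always returns a modification of cost at most $FB$ and payoff at least $\mathrm{OPT}(B)$. The payoff of a given modification can be computed in polynomial time, and $T<N$. Theorems 2 and 3 therefore give the following.

**Corollary 4.** *Assume P ≠ NP, let $d$ be boundedly rational or strictly log-convex, and let $\mu\ge1$. On layered environments, a polynomial-time algorithm with budget factor $\mathrm{poly}(N)\mu^T$ exists if and only if $\mu\ge\lambda(d)$.*

**Bounded rationality.** A polynomial factor suffices exactly when $\gamma+\dots+\gamma^{\tau-1}\le1$. For $\gamma=1$, the optimal bases are as follows.

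| Lookahead $\tau$ | $0,1,2$ | $3$ | $4$ | $5$ | $\tau\to\infty$ |
|---|---|---|---|---|---|
| $\lambda(d)$ | $1$ | $(1+\sqrt5)/2$ | $\approx1.839$ | $\approx1.928$ | $\to2$ |

**Present bias.** Hyperbolic agents with $k\ge1$ admit a polynomial factor, while every $k<1$ requires an exponential one. The mildly biased agents are thus the hard ones. Quasi-hyperbolic agents always admit a polynomial factor, so the two usual models of present bias behave differently here. The transitions at $\tau=3$ and $k=1$ both lie within the parameter ranges simulated by Yu and Ho.

**Comparison with standard agents.** Theorem 3 is not tight in general for standard agents, because the cascade can be avoided for them. They satisfy $Q^c_j=\gamma^jQ^c_0$. Following the indifference observation of Ben-Porat *et al.* [2024], pay $V_0(s)-Q_0(s,\pi(s))$ on $\pi(s)$ and subtract $B$ from every other action. This leaves all state values unchanged and induces $\pi$ at cost at most $2NB$. The exponential lower bound is therefore caused by the bias.

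## 5 Conclusion

We have determined the exponential rate of the budget increase that efficient reward modification requires, for boundedly rational and strictly log-convex agents in layered environments. Open questions include the rate under deterministic transitions, the best polynomial factor when $\lambda(d)=1$, and the budget needed to obtain a constant fraction of a nonnegative payoff.

## References

Susanne Albers and Dennis Kraft. Motivating time-inconsistent agents: A computational approach. *Theory of Computing Systems*, 63:466–487, 2019.

Kiarash Banihashem, Adish Singla, Jiarui Gan, and Goran Radanovic. Admissible policy teaching through reward design. In *AAAI Conference on Artificial Intelligence*, 2022.

Tatiana Belova, Yuriy Dementiev, Artur Ignatiev, and Danil Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.

Omer Ben-Porat, Yishay Mansour, Michal Moshkovitz, and Boaz Taitler. Principal-agent reward shaping in MDPs. In *AAAI Conference on Artificial Intelligence*, 2024.

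Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

Jon Kleinberg and Sigal Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *ACM Conference on Economics and Computation*, 2014.

David Laibson. Golden eggs and hyperbolic discounting. *Quarterly Journal of Economics*, 112(2), 1997.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

Drazen Prelec. Decreasing impatience: A criterion for non-stationary time preference and "hyperbolic" discounting. *Scandinavian Journal of Economics*, 106(3), 2004.

Pingzhong Tang, Yifeng Teng, Zihe Wang, Shenke Xiao, and Yichong Xu. Computational issues in time-inconsistent planning. In *AAAI Conference on Artificial Intelligence*, 2017.

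Guanghui Yu and Chien-Ju Ho. Environment design for biased decision makers. In *International Joint Conference on Artificial Intelligence*, pages 592–598, 2022.

Haoqi Zhang and David C. Parkes. Value-based policy teaching with active indirect elicitation. In *AAAI Conference on Artificial Intelligence*, 2008.

## A Related Work

For unbiased agents, Zhang and Parkes [2008] prove that policy teaching with limited incentives is NP-hard. Ben-Porat *et al.* [2024] match the optimal payoff on stochastic trees with budget $(1+\epsilon)B$, and they obtain additive guarantees on deterministic processes. Banihashem *et al.* [2022] study the cost of forcing an unbiased agent to use only admissible actions. They show that this cost is NP-hard to approximate within $(|S||A|)^{1/2-\epsilon}$.

In task graphs, the agent is quasi-hyperbolic and may abandon the task. Tang *et al.* [2017] prove that minimizing the total reward placed on the graph is NP-hard. Albers and Kraft [2019] charge only for the rewards that the agent collects. They prove hardness at budget zero, which excludes every approximation ratio for that cost measure. This has no counterpart in the problem of Yu and Ho, where every modification is charged and quasi-hyperbolic agents admit a polynomial factor by Theorem 3.

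Albers and Kraft also use an "amplification unit" to obtain an $\Omega(\sqrt n)$ gap for motivating an agent by deleting edges from an $n$-vertex graph. Our amplifiers likewise enlarge a small error, but they do so by compounding it across layers. Belova *et al.* [2026] study the parameterized complexity of guiding the agent by editing the graph.

## B Omitted Proofs in the Main Paper

### B.1 Proof of Lemma 1

*Proof.* (a) If $\tau=0$, every term in (3) vanishes. If $\tau\ge1$, then $h(\tau)=-\gamma^{\tau+1}$, and $h(i)=0$ for $i\neq\tau$. The best choice of $\alpha$ cancels the term $i=\tau$ and leaves $\sum_{i=1}^{\tau-1}(\gamma/\mu)^i$.

(b) For $\alpha^*=-1/(1-d(1))$, we have

$$\sum_{i\ge1}|d(i)+\alpha^*h(i)|=\sum_{i\ge1}\frac{d(i)-d(i+1)}{1-d(1)}=\frac1k.$$

Thus $k\ge1$ gives $\lambda(d)=1$.

Conversely, suppose that $\lambda(d)=1$, and take pairs $(\mu_n,\alpha_n)$ satisfying the inequality in (3) with $\mu_n\to1$. Since $h(1)\ne0$, the term $i=1$ shows that the $\alpha_n$ are bounded. Let $\alpha$ be a limit point. Passing to the limit in each partial sum gives $\sum_i|d(i)+\alpha h(i)|\le1$. Now $h(i)/d(i)\to1-d(1)$ and $\sum_id(i)=\infty$, so this sum is finite only if $\alpha=\alpha^*$. Hence $1/k\le1$.

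(c) Here $h(i)=\gamma(1-\beta)d(i)$ for all $i\ge1$, so one value of $\alpha$ cancels every term. □

### B.2 Proof of Theorem 2

Fix a rational $\mu$ with $\mu_0<\mu<\lambda(d)$. Put

$$f_i=d(i)\mu^{-i},\qquad w_i=h(i)\mu^{-i}=\mu(f_{i+1}-f_1f_i).$$

By (3),

$$\sum_{i\ge1}|f_i+\alpha w_i|>1\quad\text{for every }\alpha\in\mathbb R.\tag{A1}$$

We first construct the repeated block. We then give a gadget for setting perceived values, and finally the reduction.

**Amplifiers.** An *amplifier* consists of an integer $J$ with $d(J)>0$ and nodes $x\in\{0,\dots,I\}$. Each node has:

- finitely many actions, exactly one of which is called *safe*;
- rational transition probabilities $\hat P(x'|x,a)$ to the nodes;
- a map $\sigma_x$ that assigns an action to each delay $j\in\{1,\dots,J\}$;
- a vector $\xi^x\in\mathbb Q^J$, extended by $\xi^x_{J+1}=0$.

The action $\sigma_x(j)$ will be the one the agent plans to take at $x$ when he is $j$ steps away. Define

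$$y^x_a=-\sum_{j:\sigma_x(j)=a}f_j\xi^x_j.$$

These numbers will be the multipliers of his incentive constraints. We require four properties.

- (P1) $\sum_x\xi^x=0$ and $\xi^0_1<0$.
- (P2) For every $x$, we have $\sum_ay^x_a=0$, and $y^x_a\le0$ for every unsafe $a$.
- (P3) For every $x'$ and $1\le j\le J$,
$$\sum_{x,a}y^x_a\hat P(x'|x,a)=\xi^{x'}_1,\qquad\sum_x\xi^x_j\hat P(x'|x,\sigma_x(j))=\xi^{x'}_{j+1}.$$
- (P4) The Markov chain defined by the safe actions is irreducible.

**Lemma A1.** *If $d$ is boundedly rational or strictly log-convex, and $1<\mu<\lambda(d)$ is rational, then an amplifier exists.*

*Proof.* **Step 1: auxiliary vectors.** We construct integers $M\ge I\ge2$ and vectors $q^0,\dots,q^I\in\mathbb Q^M$ such that

$$\sum_xq^x=0,\qquad\sum_iw_iq^x_i=0\ \ (x\ge0),\qquad\kappa:=\sum_if_iq^0_i>1,\qquad\sum_if_iq^x_i\le0\ \ (x\ge1).\tag{A2}$$

Moreover, for $x\ge1$ the vector $q^x$ will have exactly one negative entry. This entry is $q^x_x\in[-1,0)$, and it equals $-1$ if $x<I$.

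*Bounded rationality.* By Lemma 1(a), $\tau\ge3$ and $\sum_{i=1}^{\tau-1}f_i>1$. Take $I=M=\tau-1$. Let $q^0$ be the all-ones vector, and for $x\ge1$ let $q^x$ be the negative of the $x$-th unit vector. Since $w_i=0$ for $i\le M$, (A2) holds.

*Strictly log-convex discounting.* Write $w_i=f_i\zeta_i$, where $\zeta_i=d(i+1)/d(i)-d(1)$. For $i\ge1$, the $\zeta_i$ are positive and strictly increasing, and the $w_i$ are positive and summable. Let $I\ge1$ be the least index with $\sum_{i\le I}w_i\ge\sum_{i>I}w_i$.

Log-convexity gives $f_{I+i}\ge f_If_i$, and (A1) with $\alpha=0$ gives $\sum_{i\ge1}f_i>1$. Hence

$$\sum_{i>I}w_i\ge\zeta_If_I\sum_{i\ge1}f_i>w_I.$$

Put $W_-=\sum_{i<I}w_i$ and $W_+=\sum_{I<i\le M}w_i$. Choose $M>I$ so large that

$$|W_+-W_-|<w_I<W_+,\qquad\sum_{i=1}^Mf_i\,|1-\zeta_i/\zeta_I|>1+f_{M+1}.\tag{A3}$$

The first inequality holds for large $M$ by the choice of $I$, and the second by the previous display. The third follows from (A1) with $\alpha=-1/\zeta_I$, because $f_{M+1}\to0$.

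Let $\theta=(W_+-W_-)/w_I\in(-1,1)$ and $\omega=\min(1,1+\theta)\,w_I/W_+\in(0,1)$. Define the entries $q^x_i$ by this table.

| | $i<I$ | $i=I$ | $I<i\le M$ |
|---|---|---|---|
| $x=0$ | $1$ | $\theta$ | $-1$ |
| $0<x<I$ | $-\mathbf 1[i=x]$ | $\frac{w_x}{W_-}\min(1,1-\theta)$ | $\frac{w_x}{W_-}(1-\omega)$ |
| $x=I$ | $0$ | $-\min(1,1+\theta)$ | $\omega$ |

The choice of $\theta$ gives $\sum_iw_iq^0_i=0$. Therefore

$$\kappa=\sum_iq^0_i(f_i-w_i/\zeta_I)=\sum_{i=1}^Mf_i|1-\zeta_i/\zeta_I|>1+f_{M+1}.$$

This forces $I\ge2$, since $I=1$ would give $\kappa\le f_1<1$.

Because $\min(1,1-\theta)-\min(1,1+\theta)=-\theta$, the vectors sum to zero. The choice of $\omega$ gives $\sum_iw_iq^I_i=0$. For $0<x<I$,

$$\sum_iw_iq_i^x=-w_x+\frac{w_x}{W_-}(W_+-\theta w_I)=0.$$

Finally, for $x\ge1$ we have $\sum_if_iq^x_i=\sum_{i>x}f_iq^x_i(1-\zeta_i/\zeta_x)\le0$. This proves (A2).

**Step 2: actions.** In both cases, put $J=M+1$, so that $d(J)>0$, and let

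$$\xi^x=\Big(-\sum_if_iq^x_i,\ q^x_1,\dots,q^x_M\Big).$$

Property (P1) follows from (A2). Also

$$\sum_jf_j\xi^x_j=\sum_i(f_{i+1}-f_1f_i)q^x_i=\mu^{-1}\sum_iw_iq^x_i=0,$$

so $\sum_ay_a^x=0$ for any choice of $\sigma_x$.

Call an action *private* if exactly one delay is assigned to it. At a node $x\ge1$, give every delay a private action, and let the action of delay $x+1$ be safe. The only negative entry of $\xi^x$ is $\xi^x_{x+1}$, so (P2) holds at $x$.

At node $0$, give private actions to the delays in the set

$$E=\begin{cases}\{1\}&\text{under bounded rationality},\\ \{1,I\}&\text{in the log-convex case with }\theta\le0,\\ \{1,I,I+1\}&\text{in the log-convex case with }\theta>0.\end{cases}$$

Assign all remaining delays to one further action $b$, which we never count as private. The action of delay $1$ is safe. The other delays in $E$ have $\xi^0_j>0$, so it remains to check that $y^0_b\le0$.

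In the first two cases, $y_b^0=\sum_{j\in E}f_j\xi^0_j\le-\kappa f_1+f_I<0$. In the third case,

$$-y^0_b=\sum_{j=2}^{I-1}f_j-\sum_{j=I+2}^{M+1}f_j=\kappa-f_1-\theta f_I+f_{I+1}-f_{M+1}>(1-f_1)-(f_I-f_{I+1}).$$

The last expression is nonnegative, because $f_I-f_{I+1}\le f_I(1-f_1)\le1-f_1$. This proves (P2).

**Step 3: transitions.** Fix a delay $j\le M$ and a sign. Their *supply* is the sum of $|\xi^x_j|$ over the nodes $x$ where $\xi_j^x$ has this sign and $\sigma_x(j)$ is private. Their *demand* is the sum of $|q^{x'}_j|$ over the nodes $x'\ge1$ where $q_j^{x'}$ has this sign.

Every demand is at most $1$. We check that the supply is at least $1$ whenever the demand is nonzero.

- Negative demand occurs only for $j\le I$. For $j=1$, node $0$ supplies $\kappa>1$. For $2\le j\le I$, node $j-1$ supplies $1$.
- Positive demand occurs only in the log-convex case, for $I\le j\le M$. For $j=I$, node $0$ supplies $1$. For $j=I+1$, the supply is $\min(1,1-\theta)+\max(\theta,0)=1$. For $j\ge I+2$, it is $\sum_{x\ge1}q^x_{j-1}=1$.

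Now consider a private action $\sigma_x(j)$ with $j\le M$ and $\xi_j^x\ne0$. It moves to each node $x'\ge1$ with $q^{x'}_j\xi^x_j>0$, with probability $|q^{x'}_j|$ divided by the supply for that delay and sign. These probabilities sum to at most $1$, and the remainder goes to node $0$. All other actions move to node $0$.

Put $q^{x'}_J=0$. For $x'\ge1$ and $1\le j\le J$, the construction gives

$$\sum_x\xi^x_j\hat P(x'|x,\sigma_x(j))=q^{x'}_j=\xi^{x'}_{j+1}.$$

Summed over all $x'$, both the left and the right side are zero by (P1). The identity therefore holds for $x'=0$ too. Multiplying it by $-f_j$ and summing over $j$ gives the first identity in (P3).

Finally, the safe action at $x<I$ reaches $x+1$ with positive probability, since $\xi^x_{x+1}$ and $q^{x+1}_{x+1}$ are both negative. The safe action at $I$ moves to $0$. This proves (P4). □

Fix an amplifier. It depends only on $d$ and $\mu$, so it has constant size. Let $\nu$ be the stationary distribution of its safe chain, which is rational and has full support by (P4). Put

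$$X=\sum_{x,j}|\xi^x_j|,\qquad g=f_1|\xi^0_1|>0,\qquad\varepsilon=\frac{g(\mu-1)}{14X},\qquad\delta=\frac{\min_x\nu_x}{20}.$$

**Menus.** We next show how to set the perceived values at different delays independently. In the log-convex case, put $K=J+1$ and $H=1$. Under bounded rationality, put $K=J=\tau$ and $H=\tau$; in this case $V^c_{J+1}$ is identically zero.

The vectors $D_j=(d(j),\dots,d(j+H))$, for $1\le j\le K$, are nonzero and pairwise non-proportional. In the first case their coordinate ratios differ, and in the second their supports differ. By the Cauchy–Schwarz inequality, the unit vector $D_i/\|D_i\|_2$ with the largest inner product with $D_j$ is the one with $i=j$, and it is unique. Approximating these unit vectors by rationals and scaling, we obtain $r_1,\dots,r_K\in\mathbb Q^{H+1}$ with

$$\langle D_j,r_j-r_i\rangle\ge1\qquad(i\ne j).$$

A *menu* with scale $G$ and offsets $z_1,\dots,z_K$ is a state with $K$ actions. Action $i$ is the first step of its own deterministic path of $H+1$ steps, with no further choices. The agent's rewards on this path are the entries of $Gr_i$, with $z_i/d(i)$ added to the first entry. The path then continues with zero rewards until the horizon.

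**Claim 1:** If $G\ge2\max_i|z_i|/d(K)$, the menu has $V_j=G\langle D_j,r_j\rangle+z_j$ for $1\le j\le K$.

*Proof.* At delay $j$, action $i$ has value $G\langle D_j,r_i\rangle+z_id(j)/d(i)$. The second term has absolute value at most $G/2$, so action $j$ is a maximizer. □

**The reduction.** By Håstad [2001], it is NP-hard to distinguish satisfiable 3-CNF formulas from formulas in which every assignment falsifies at least a tenth of the clauses. Take such a formula with $n$ variables and $m$ clauses. Put

$$L=(n+m)^{\lceil1/\epsilon\rceil},\qquad T=L+H+1,\qquad B=n+3m,\qquad Z=\frac{g\mu^L}{3X},\qquad\eta=\frac{\varepsilon}{Z}.$$

Here $\epsilon$ is the constant in the last sentence of the theorem; any value will do for the first statement. Formulas of bounded size can be solved directly, so we assume that $n+m$ is large. In particular, $L\eta\le1/2$.

The environment has three parts.

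1. *Terminal menus.* For each literal $\ell$, layer $L+1$ contains a menu $o_\ell$ with scale $2/d(K)$ and zero offsets. Let $c^\ell$ be the modification that subtracts $1$ from the reward of action $1$ at $o_\ell$ and changes nothing else.

2. *Chains.* For each literal $\ell$, node $x$, and $1\le t\le L$, layer $t$ contains a state $(\ell,x,t)$ with the actions of $x$. Action $a$ moves to $(\ell,x',t+1)$ with probability $(1-\eta)\hat P(x'|x,a)$. With probability $\eta$, it moves to a *side menu* used only by this state-action pair. The notation $(\ell,x',L+1)$ means $o_\ell$ if $x'=0$, and $o_{\neg\ell}$ if $x'\ne0$.

3. *Clauses.* Layer $0$ has one state per clause, and the initial distribution is uniform. A clause has one action for each of its literals $\ell$. This action moves to $(\ell,x,1)$ with probability $\nu_x$, and its agent reward is $-\sum_x\nu_xV_1^{c^\ell}(\ell,x,1)$.

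The principal receives $-1$ for each unsafe action in a chain, and $0$ for every other action.

It remains to specify the agent's rewards in the chains, and the side menus. We choose them for $t=L,\dots,1$ so that each $s=(\ell,x,t)$ satisfies

$$Q^{c^\ell}_j(s,a)=C_j(s)+b_j(a)\qquad(0\le j\le J).\tag{A4}$$

Here $C_j(s)$ does not depend on $a$, and

$$b_0(a)=\varepsilon\,\mathbf 1[a\text{ is safe}],\qquad b_j(a)=2Z\,\mathbf 1[a=\sigma_x(j)]\quad(j\ge1).$$

The numbers $Y_j(a)=(1-\eta)\sum_{x'}\hat P(x'|x,a)V^{c^\ell}_{j+1}(\ell,x',t+1)$ are already determined when we reach $s$. Set

$$R^a(s,a)=\frac{b_J(a)-Y_J(a)}{d(J)}.$$

Give the side menu of $(s,a)$ the offsets

$$z_{j+1}=\frac{b_j(a)-d(j)R^a(s,a)-Y_j(a)}{\eta}\qquad(0\le j<J),$$

with $z_{J+1}=0$ if $K=J+1$. Give all side menus at $s$ the same scale, namely the least positive integer that satisfies Claim 1 for each of them. Then (A4) follows from (1) and Claim 1.

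**Size of the reduction.** We have $N=O((n+m)L)$. To bound the bit length, consider $\varepsilon$, $\eta$, $Z$, the amplifier probabilities, the entries of $\nu$ and of the $r_i$, and $d(0),\dots,d(J+T)$. Let $D$ be twice the product of the absolute values of their nonzero numerators and denominators. It has polynomially many bits.

In layer $t$, the construction needs only the delays $j\le J+t$. Each number computed when we process a layer comes from those of the next layer by a constant number of additions, subtractions, maxima, roundings to integers, and multiplications or divisions by the numbers just listed. The magnitudes and a common denominator thus grow by a factor $D^{O(1)}$ per layer. The reduction therefore runs in polynomial time.

Since $\mu>\mu_0$ and $N^{1-\epsilon}=o(L)$, for large $n+m$ we also have

$$\max\big\{N^p\mu_0^T,\ 2^{N^{1-\epsilon}}\big\}\,B\le Z-1.\tag{A5}$$

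**Claim 2:** If the formula is satisfiable, some $c$ with $\|c\|=B$ gives payoff $0$ under every tie-breaking rule.

*Proof.* Fix a satisfying assignment. Let $c$ be the sum of $c^\ell$ over the true literals, together with a bonus of $3$ for one true literal in each clause.

If $\ell$ is true, then $c$ agrees with $c^\ell$ on everything reachable from the chain of $\ell$. If $\ell$ is false, it agrees there with $c^{\neg\ell}$, and $\|c^\ell-c^{\neg\ell}\|=2$. At a clause, the action with the bonus therefore has perceived value $3$, while by (2) the others have value at most $2$. The agent enters the chain of a true literal. By (A4), the safe action is his unique best action at every state of that chain. □

For the other direction, fix any $c$ with $\|c\|\le Z-1$, and define

$$\Gamma_\ell(c)=\sum_{j=1}^J\mu^{-j}\xi^0_j\big(V^c_j(o_\ell)-V^c_j(o_{\neg\ell})\big).$$

Note that $\Gamma_{\neg\ell}(c)=-\Gamma_\ell(c)$. The modification $c^\ell$ amounts to giving $o_\ell$ the offset $z_1=-d(1)$, so Claim 1 gives $\Gamma_\ell(c^\ell)=g$.

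**Claim 3:** If $\Gamma_\ell(c)\le0$, then at some state of the chain of $\ell$, the safe action does not maximize $Q^c_0$.

*Proof.* Suppose that the safe action is a maximizer throughout the chain. For $1\le t\le L+1$, put

$$v_j(x,t)=V^c_j(\ell,x,t)-V^{c^\ell}_j(\ell,x,t),\qquad F_t=\sum_x\sum_{j=1}^J\mu^{-j}\xi^x_j\,v_j(x,t).$$

Since $\|c-c^\ell\|\le Z$, (2) shows that all perceived values under $c$ and $c^\ell$ differ by at most $Z$. Together with (P1), this gives

$$|F_1|\le XZ=\frac{g\mu^L}{3},\qquad F_{L+1}=\Gamma_\ell(c)-\Gamma_\ell(c^\ell)\le-g.\tag{A6}$$

Fix $s=(\ell,x,t)$ with $t\le L$. For $0\le j\le J$, let

$$U_j(a)=d(j)c(s,a)+\sum_{x'}\hat P(x'|x,a)\,v_{j+1}(x',t+1).$$

The side menu is entered with probability $\eta$, so

$$\big|Q^c_j(s,a)-Q^{c^\ell}_j(s,a)-U_j(a)\big|\le2\eta Z=2\varepsilon.\tag{A7}$$

For $1\le j\le J$, the margin $2Z$ in (A4) ensures that $\sigma_x(j)$ maximizes $Q^c_j(s,\cdot)$ as well as $Q^{c^\ell}_j(s,\cdot)$. Hence

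$$|v_j(x,t)-U_j(\sigma_x(j))|\le2\varepsilon.\tag{A8}$$

For $j=0$, our supposition, (A4), and (A7) give $U_0(\mathrm{safe})-U_0(a)\ge-5\varepsilon$ for all $a$. By (P2),

$$\sum_ay^x_aU_0(a)=\sum_{a\text{ unsafe}}(-y^x_a)\big(U_0(\mathrm{safe})-U_0(a)\big)\ge-5\varepsilon\sum_j|\xi^x_j|.\tag{A9}$$

Combining (A8) and (A9), we obtain

$$\sum_j\mu^{-j}\xi^x_jv_j(x,t)\le\sum_j\mu^{-j}\xi^x_jU_j(\sigma_x(j))+\sum_ay^x_aU_0(a)+7\varepsilon\sum_j|\xi^x_j|.$$

On the right, the coefficient of $c(s,a)$ is $\sum_{j:\sigma_x(j)=a}f_j\xi^x_j+y^x_a=0$. Thus the modifications at $s$ cancel. Summing over $x$ and applying (P3) gives

$$F_t\le\sum_{x'}\Big(\sum_{j=1}^J\mu^{-j}\xi^{x'}_{j+1}v_{j+1}(x',t+1)+\xi_1^{x'}v_1(x',t+1)\Big)+7\varepsilon X=\mu F_{t+1}+\frac{(\mu-1)g}{2}.$$

Equivalently, $F_t+g/2\le\mu(F_{t+1}+g/2)$. Starting from $F_{L+1}\le-g$, we get $F_1\le-g\mu^L/2$, which contradicts (A6). □

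**Completing the proof.** Suppose that every assignment falsifies at least a tenth of the clauses. Set a variable to true exactly when its positive literal $\ell$ has $\Gamma_\ell(c)>0$. Every false literal $\ell$ then has $\Gamma_\ell(c)\le0$.

With probability at least $1/10$, the agent starts at a falsified clause and therefore enters the chain of a false literal $\ell$. By Claim 3, this chain has a state $(\ell,x,t)$ where he acts unsafely under every tie-breaking rule.

A trajectory that enters the chain and always takes safe actions reaches this state with probability $\nu_x(1-\eta)^{t-1}\ge\nu_x/2$. The agent's trajectory can be coupled with it up to his first unsafe action. Given that he enters the chain, he thus acts unsafely at least once with probability at least $\nu_x/2$. The principal's payoff is therefore at most $-\delta$.

This holds for every $c$ with $\|c\|\le Z-1$. Together with (A5) and Claim 2, it proves Theorem 2. □

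### B.3 Proof of Theorem 3

*Proof.* If $\|c\|\le B$, then by (2) every maximizer of $Q^c_0(s,\cdot)$ lies in $A_B(s)$. The policy $\pi$ therefore has payoff at least $\mathrm{OPT}(B)$. We show that every modification built in Step 3 induces $\pi$, and that one of them is cheap. Write $\lambda=\lambda(d)$.

Fix $\alpha$, and let $c$ and $z$ be as in Step 3. Put $b(s,a)=3B\cdot\mathbf 1[a=\pi(s)]$, and define

$$e(i)=\alpha d(i+1)+\alpha'd(i)=d(i)+\alpha h(i),$$

$$E_j(s)=V^c_j(s)-V_j(s)+\alpha'd(j-1)z(s)\qquad(j\ge1).$$

Note that $e(0)=1$. Substituting $c$ into (1) gives, for all $j\ge0$,

$$Q^c_j(s,a)=Q_j(s,a)+d(j)b(s,a)+\alpha d(j)z(s)+\mathbb E_{s,a}E_{j+1}(s').\tag{A10}$$

Taking the maximum over $a$, we obtain, for $j\ge1$,

$$E_j(s)=\Delta_j(s)+e(j-1)z(s),\tag{A11}$$

where

$$\Delta_j(s)=\max_a\big\{Q_j(s,a)+d(j)b(s,a)+\mathbb E_{s,a}E_{j+1}(s')\big\}-V_j(s).$$

**Claim 4:** Under $c$, the action $\pi(s)$ is the agent's unique best action at every $s$.

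*Proof.* Step 3 sets $z(s)=-\Delta_1(s)$, so $E_1$ vanishes everywhere by (A11). Then (A10) gives

$$Q^c_0(s,a)=Q_0(s,a)+b(s,a)+\alpha z(s).$$

The last term does not depend on $a$, and $Q_0(s,\pi(s))+3B\ge V_0(s)+B$. □

**Claim 5:** Some $\alpha$ tried in Step 3 satisfies $\sum_{i=1}^T|e(i)|\lambda^{-i}\le1$, and its absolute value is bounded in terms of $d$ alone.

*Proof.* Let $\mu>\lambda$. The function $\alpha\mapsto\sum_{i=1}^T|d(i)+\alpha h(i)|\mu^{-i}$ is convex and piecewise linear, and by (3) its minimum is at most $1$. It is either constant or minimized at a breakpoint. In both cases, a value tried in Step 3 attains the minimum. There are finitely many such values, so one of them works along a sequence $\mu\downarrow\lambda$, and hence at $\lambda$.

If this value is nonzero, then the least $i_0\ge1$ with $h(i_0)\ne0$ exists and is at most $T$. The inequality $|d(i_0)+\alpha h(i_0)|\le\lambda^{i_0}\le2^{i_0}$ then bounds $|\alpha|$. □

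Use the value of $\alpha$ from Claim 5. Let $\bar z_t=\max_{s\in S_t}|z(s)|$ and $\bar E_{j,t}=\max_{s\in S_t}|E_j(s)|$, with $\bar E_{j,T+1}=0$. For $s\in S_t$, we have $|\Delta_j(s)|\le3B+\bar E_{j+1,t+1}$. Therefore

$$\bar z_t\le3B+\bar E_{2,t+1},\qquad\bar E_{j,t}\le3B+\bar E_{j+1,t+1}+|e(j-1)|\,\bar z_t.$$

Substituting the second inequality repeatedly into the first gives

$$\bar z_t\le3B(T+1)+\sum_{i=1}^{T-t}|e(i)|\,\bar z_{t+i}.$$

We show by backward induction that $\bar z_t\le3B(T+1)(T-t+1)\lambda^{T-t}$. By the induction hypothesis and Claim 5, the sum on the right is at most $3B(T+1)(T-t)\lambda^{T-t}$. Since $\lambda\ge1$, the bound follows for $t$. Consequently,

$$\|c\|\le N\Big(3B+(|\alpha|+|\alpha'|)\cdot3B(T+1)^2\lambda^T\Big)\le C_d\,N(T+1)^2\lambda^TB.$$

Finally, the algorithm tries at most $T+1$ values of $\alpha$, and in layer $t$ it needs only the delays $j\le t+1$. Each layer uses sums, maxima, and a constant number of successive multiplications by transition probabilities, values of $d$, $\alpha$, or $\alpha'$. Over a common denominator, the bit length grows by an additive polynomial amount per layer. The running time is therefore polynomial. □
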